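# On the shortest list of orthogonal projections that contains a near-isometry for every data set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite lists of rank-$k$ orthogonal projectors in $\mathbb R^d$ that contain, for every set of $m$ points, a member preserving all scaled pairwise distances up to a factor $1\pm\epsilon$. Coverings of the Grassmannian provide such lists, with length exponential in $k(d-k)$. We show that the shortest list has $(1+o(1))\,md/(\epsilon^2k)$ members when $\epsilon$ is fixed and $m$, $d/k$ and $k/\log m$ tend to infinity. Independent random projectors attain this length. The matching lower bound follows from a theorem on arbitrary long lists: some vector is always distorted by at least $(1-o(1))\,d/(\epsilon^2k)$ members. We also determine how many random bits a Johnson–Lindenstrauss projector requires.

## 1. Introduction

A projector for dimension reduction can be optimized for the data, as in principal component analysis (PCA), or drawn at random, as in the Johnson–Lindenstrauss lemma [11]. Breger et al. [5] use a third approach. They fix a finite set of projectors in advance and select a member once the data are known. Their Lemma 3.1 shows that a sufficiently fine covering of the Grassmannian contains a near-isometry for every data set. It needs a covering radius of order $\epsilon\sqrt{k/d}$, and hence a number of projectors exponential in $k(d-k)$.

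This raises two questions:

- Q1) How short can a list be if it must contain a near-isometry for every set of $m$ points?
- Q2) Can a structured list, such as a design or a tight fusion frame, be shorter than a random one?

For fixed $\epsilon$ and large $m$, $d/k$ and $k/\log m$, we answer both. The shortest list has asymptotically $md/(\epsilon^2k)$ members, and structure does not improve even the leading constant.

Earlier optimality results concern the target dimension $k$, see [6, 10, 13]. The number of maps has been studied for families in which most members preserve the norm of any given vector. Families with failure probability $\delta$ and size polynomial in $d$ and $1/\delta$ exist by a probabilistic argument, and somewhat larger ones are explicit [12, 15]. Closest to our setting, Cherapanamjeri and Nelson [7] show that $O(d)$ random maps with $O(\epsilon^{-2})$ rows suffice for every vector to be preserved by 90% of them. The robust subspace designs of [2] are related lists that control the smallest singular value on subspaces. We are not aware of a previous sharp bound on the length of a Johnson–Lindenstrauss list.

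We obtain the exact asymptotic length for the single-vector problem too. It shows that a union bound over all pairs cannot answer Q1), since that route loses a factor of about $m/2$.

The paper is organized as follows. Section 2 states one theorem on random lists and one on arbitrary lists. Section 3 combines them to answer Q1) and Q2), and Section 4 treats the number of random bits. The two theorems are proved in Appendices A and B.

## 2. Dimension reduction with a fixed list of projectors

For $1\le k<d$, let $\mathcal G_{k,d}$ be the set of orthogonal projectors of rank $k$ in $\mathbb R^d$, and let $\lambda_{k,d}$ be its orthogonally invariant probability measure. Lists may contain repetitions, and members are counted with multiplicity.

### 2.1. Universal lists

**Definition 2.1.** Given $\epsilon>0$, a vector $u\in\mathbb R^d$ *defeats* $p\in\mathcal G_{k,d}$ if
$$\Big|\sqrt{d/k}\,\|pu\|-\|u\|\Big|>\epsilon\|u\|.$$
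A list $p_1,\dots,p_n\in\mathcal G_{k,d}$ is *$(m,\epsilon)$-universal* if, for any $m$ distinct points $x_1,\dots,x_m\in\mathbb R^d$, some member is defeated by none of the differences $x_i-x_j$. The least length of such a list is denoted by $N(m,k,d,\epsilon)$.

For $\epsilon<1$, any $\lfloor(d-1)/k\rfloor$ projectors are defeated by a common nonzero vector in their kernels. This number is at least $d/(2k)$ when $d\ge2k$.

### 2.2. Random lists

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. Let $m\ge2$ and $n\ge md/k$, and let $P_1,\dots,P_n\sim\lambda_{k,d}$ be independent. With probability at least $1-m^{-n}$, this list is $(m,\epsilon)$-universal for*
$$\epsilon=\sqrt{\frac{md}{nk}}+C\sqrt{\frac{\log m}{k}}.\tag{2.1}$$

The second term is the usual distortion of one random projector on a fixed data set. The first is the cost of allowing the data to depend on the list.

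### 2.3. Arbitrary lists

**Theorem 2.3.** *For $0<\epsilon<1$ and $0<\alpha<\epsilon^{-2}$, there is a constant $K$ with the following property. If $k\ge K$, $d\ge Kk$ and $n\ge Kd/k$, then for every list $p_1,\dots,p_n\in\mathcal G_{k,d}$ some vector defeats at least $\alpha d/k$ members.*

The constant is suggested by the Marchenko–Pastur law [14]. The spectrum of a sum of $\alpha d/k$ independent random projectors extends to about $(1+\sqrt\alpha)^2$. An eigenvector at this edge is stretched by the scaled projectors by about $1+\alpha^{-1/2}$ on average. Theorem 2.3 says that no list avoids this amount of distortion. In this respect it resembles the Alon–Boppana bound for graphs [16]. An eigenvalue bound alone does not suffice, however, because each member must be defeated individually.

## 3. The length of the shortest list

### 3.1. Exact asymptotics

**Theorem 3.1.** *Fix $0<\epsilon<1$. If $m\to\infty$, $d/k\to\infty$ and $k/\log m\to\infty$, then*
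$$N(m,k,d,\epsilon)=(1+o(1))\,\frac{md}{\epsilon^2k}.$$
*For each fixed $\tau>0$, a list of at least $(1+\tau)md/(\epsilon^2k)$ independent projectors with law $\lambda_{k,d}$ is universal with probability tending to $1$.*

*Proof.* The second statement, and hence the upper bound, follows from (2.1).

For the lower bound, fix $\alpha<\epsilon^{-2}$ and take any list of length $n$. While at least $Kd/k$ members remain, choose a vector by Theorem 2.3 and delete the members it defeats. At most $2K+1$ kernel vectors defeat the rest. In total we use at most $nk/(\alpha d)+2K+1$ vectors, which we may rescale to be distinct.

If there are at most $m-1$ of them, any $m$-point set containing them and the origin shows that the list is not universal. Thus $N\ge\alpha(m-2K-2)d/k$. Now let $\alpha\uparrow\epsilon^{-2}$. ∎

**Remark 3.2.** The lower bound uses only the distances to one point. Preserving all $\binom m2$ distances therefore needs asymptotically no more projectors than preserving $m-1$ norms.

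**Remark 3.3.** In [5], the factors $1\pm\epsilon$ apply to squared distances. That condition lies between ours with parameters $\sqrt{1+\epsilon}-1$ and $1-\sqrt{1-\epsilon}$. The shortest length is then $(4+O(\epsilon)+o(1))\,md/(\epsilon^2k)$.

### 3.2. Bounds for a wider range of parameters

Up to constants, the same formula holds when $\epsilon$ is small or $d/k$ is bounded.

**Proposition 3.4.** *There are absolute constants $c,C>0$ such that*
$$c\,\frac{md}{\epsilon^2k}\le N(m,k,d,\epsilon)\le\Big\lceil\frac{4md}{\epsilon^2k}\Big\rceil$$
*whenever $0<\epsilon\le\frac12$, $m\ge C\log(1/\epsilon)$ and $C\epsilon^{-2}\log m\le k\le d/2$.*

*Proof.* The upper bound follows from (2.1). Put $\kappa=k/d$ and $D=1/(\epsilon^2\kappa)$. We claim that for any list of length $n$, some vector defeats at least $c_0\min\{n,D\}$ members, where $c_0>0$ is absolute.

Fix a unit vector $g$. We may assume that it defeats at most half of the list. Let $\beta=129\epsilon$, and choose $s=\min\{\lceil n/2\rceil,\lfloor1/(3\beta^2\kappa)\rfloor\}$ members $p_1,\dots,p_s$ that $g$ does not defeat. If $s=0$, then $D$ is bounded and a kernel vector proves the claim. Otherwise set
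$$u=g+\beta\sum_{l=1}^s\sigma_lp_lg$$
with independent uniform signs $\sigma_l$. Since $\kappa/4\le\|p_lg\|^2\le9\kappa/4$, we have $\mathbb E\|u\|^2\le2$.

Fix $l$, and let $u_\pm=v\pm\beta p_lg$ be the two values of $u$ given the other signs. Then
$$\Delta:=\|p_lu_+\|^2-\|p_lu_-\|^2=\|u_+\|^2-\|u_-\|^2=4\beta\langle p_lg,v\rangle.$$
By symmetry of $v-g$, we have $\Delta\ge\beta\kappa$ with probability at least $1/2$. By Markov's inequality, $\|u_+\|^2\le16$ with probability at least $3/4$. If both events occur and neither of $u_\pm$ defeats $p_l$, then
$$\Delta\le(1+\epsilon)^2\kappa\|u_+\|^2-(1-\epsilon)^2\kappa\big(\|u_+\|^2-\Delta\big)\le64\epsilon\kappa+\Delta/2,$$
a contradiction. So $u$ defeats $p_l$ with probability at least $1/8$, which proves the claim.

Applying the claim repeatedly, $n/(c_0D)+O(\log(1/\epsilon))$ vectors defeat all but at most $d/(2k)$ members. One kernel vector defeats the rest, and we conclude as in Theorem 3.1. ∎

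In particular, at the smallest dimension $k\asymp\epsilon^{-2}\log m$ allowed here, the shortest length has order $md/\log m$, independently of $\epsilon$.

**Remark 3.5.** Preservation of variance, the other objective in [5], admits no short lists. Suppose $k\le d/4$ and that, for every collinear data set, some member retains half of the variance retained by PCA. Then the sets $\{u:\|p_lu\|^2\ge1/2\}$ cover the unit sphere. Each has measure at most $e^{-cd}$ by concentration of measure, so $n\ge e^{cd}$.

We do not determine the leading constant of $N$ when one of $m$, $d/k$ or $k/\log m$ stays bounded, and we give no explicit list of optimal length.

## 4. Application to the number of random bits

Let $N_1(\delta,k,d,\epsilon)$ be the least length of a list in which no vector defeats more than a fraction $\delta$ of the members. A uniform choice from such a list is a Johnson–Lindenstrauss projector with failure probability at most $\delta$.

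**Corollary 4.1.** *Fix $0<\epsilon<1$. If $\delta\to0$, $d/k\to\infty$ and $k/\log(1/\delta)\to\infty$, then*
$$N_1(\delta,k,d,\epsilon)=(1+o(1))\,\frac{d}{\epsilon^2k\delta}.$$
*Up to rounding, the least number of uniform random bits that generates such a projector is $\log_2\frac{d}{\epsilon^2k\delta}+o(1)$.*

*Proof.* For such a list of length $n$, a kernel vector shows that $\delta n\ge d/(2k)$. Hence Theorem 2.3 eventually applies, and it gives $\delta n\ge\alpha d/k$ for each fixed $\alpha<\epsilon^{-2}$.

Conversely, fix $\alpha>\epsilon^{-2}$ and put $s=\lceil\alpha d/k\rceil$. Take $n$ independent random projectors, for any integer $n\in[s/\delta,2s/\delta]$. There are at most $(4e/\delta)^s$ ways to select $s$ members and assign signs to them. For each selection, apply Lemma A.1 with $V=\{(u,\dots,u):u\in\mathbb R^d\}$ and $L=\log(4e/\delta)+1$. With probability at least $1-e^{-s}$, every unit vector has mean absolute distortion at most $\alpha^{-1/2}+o(1)<\epsilon$ on every $s$ members. So no vector defeats $s$ members, and $s\le\delta n$.

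Finally, a generator with $r$ uniform bits is the same as a list of length $2^r$. ∎

## Appendix A. Proof of Theorem 2.2

In this appendix, $C$ denotes absolute constants that may change from line to line.

### A.1. A bound on one linear subspace

We use Gordon's comparison theorem [8] in the following form. Let $X_{ij}$ and $Y_{ij}$ be finite centered Gaussian arrays with
$$\mathbb EX_{ij}X_{i'j'}\ge\mathbb EY_{ij}Y_{i'j'}$$
for all indices, with equality if $i=i'$. Then, for any constants $c_i$,
$$\mathbb E\max_i\min_j(X_{ij}+c_i)\le\mathbb E\max_i\min_j(Y_{ij}+c_i).$$
The statement extends by approximation to the compact index sets used below.

**Lemma A.1.** *Let $P_1,\dots,P_n\sim\lambda_{k,d}$ be independent. Fix a linear subspace $V\subset(\mathbb R^d)^n$, signs $\sigma_1,\dots,\sigma_n$, and $L>0$. With probability at least $1-e^{-nL}$, all $z\in V$ with $\max_l\|z_l\|\le1$ satisfy*
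$$\frac1n\sum_{l=1}^n\sigma_l\Big(\sqrt{d/k}\,\|P_lz_l\|-\|z_l\|\Big)\le\Big(1+\frac1d\Big)\Big(\sqrt{\frac{\dim V}{nk}}+\frac{3+\sqrt{2L}}{\sqrt k}\Big).$$

*Proof.* Realize $P_l$ as the projector onto the row space of a standard Gaussian $k\times d$ matrix $G_l$. Orthogonal invariance gives
$$\mathbb E\big[\|G_lv\|\,\big|\,P_l\big]=\mu\|P_lv\|,\qquad v\in\mathbb R^d,$$
for some constant $\mu$. For a unit vector $v$ we have $\mathbb E\|P_lv\|=\mathbb E\chi_k/\mathbb E\chi_d$, so $\mu=\mathbb E\chi_d\in[\sqrt{d-1},\sqrt d]$. Put $\nu=\mu\sqrt{k/d}$. Then $\sqrt k/(1+1/d)\le\nu\le\sqrt k$, and hence $|\nu-\sqrt k|\le1$.

With suprema over the admissible $z$, define
$$\Psi=\sup_z\sum_l\sigma_l\big(\sqrt{d/k}\,\|P_lz_l\|-\|z_l\|\big),\qquad\Phi=\sup_z\sum_l\sigma_l\big(\|G_lz_l\|-\nu\|z_l\|\big).$$
Exchanging supremum and conditional expectation gives
$$\nu\Psi\le\mathbb E[\Phi\mid P_1,\dots,P_n].\tag{A.1}$$

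The term $\sigma_l\|G_lz_l\|$ is the maximum of $\langle v_l,G_lz_l\rangle$ over unit vectors $v_l$ if $\sigma_l=1$, and the minimum if $\sigma_l=-1$. With independent standard Gaussians $\gamma_l\in\mathbb R$, $h_l\in\mathbb R^k$ and $g_l\in\mathbb R^d$, consider
$$X=\sum_l\big(\langle v_l,G_lz_l\rangle+\gamma_l\|z_l\|\big),\qquad Y=\sum_l\big(\|z_l\|\langle v_l,h_l\rangle+\langle g_l,z_l\rangle\big).$$
The covariance of $X$ exceeds that of $Y$ by
$$\sum_l\big(1-\langle v_l,v_l'\rangle\big)\big(\|z_l\|\|z_l'\|-\langle z_l,z_l'\rangle\big)\ge0,$$
which vanishes for $z=z'$. Jensen's inequality in the $\gamma_l$ and Gordon's theorem yield
$$\mathbb E\Phi\le\sum_l\mathbb E\big|\|h_l\|-\nu\big|+\mathbb E\sup_z\sum_l\langle g_l,z_l\rangle\le3n+\sqrt{n\dim V}.$$

Since $\Phi$ is $\sqrt n$-Lipschitz in $(G_l)$, Gaussian concentration [4] gives $\mathbb Ee^{t(\Phi-\mathbb E\Phi)}\le e^{nt^2/2}$. By (A.1) and Jensen's inequality, the same bound holds for $\mathbb Ee^{t(\nu\Psi-\mathbb E\Phi)}$ when $t>0$. Hence $\nu\Psi\le\mathbb E\Phi+n\sqrt{2L}$ with probability at least $1-e^{-nL}$. ∎

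### A.2. Reduction to finitely many subspaces

The distances in a data set may have arbitrarily different scales. We shorten large gaps between scales along a tree, a device familiar from metric compression [9].

**Lemma A.2.** *Let $n\ge m\ge2$ and $\rho=1+\frac1{4m}$. There is a family $\mathcal F$ of at most $m^{Cn}$ subspaces of $(\mathbb R^d)^n$, each of dimension at most $(m-1)d$, with the following property. For any distinct points $x_1,\dots,x_m$ and any pairs $i_l\ne j_l$, $1\le l\le n$, there are $V\in\mathcal F$ and $z\in V$ such that, for all $l$,*
$$\frac1\rho\le\|z_l\|\le1,\qquad\Big\|\frac{z_l}{\|z_l\|}-\frac{x_{i_l}-x_{j_l}}{\|x_{i_l}-x_{j_l}\|}\Big\|\le\frac1{4n}.$$

*Proof.* Let $\ell_1\le\dots\le\ell_{m-1}$ be the edge lengths of a minimum spanning tree of the points. Put
$$B=8mn,\qquad\ell'_1=1,\qquad\ell'_{r+1}=\ell'_r\min\{\ell_{r+1}/\ell_r,B\}.$$
Construct points $y_1,\dots,y_m$ by keeping the direction of each tree edge and replacing its length $\ell_r$ by $\ell'_r$.

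For $i\ne j$, let $r$ be the largest edge index on the tree path from $i$ to $j$. Minimality of the tree and the triangle inequality give $\ell_r\le\|x_i-x_j\|\le m\ell_r$. For $r'\le r$, the ratios $\ell_{r'}/\ell_r$ and $\ell'_{r'}/\ell'_r$ either agree or both lie in $[0,1/B]$. Therefore
$$\Big\|\frac{x_i-x_j}{\ell_r}-\frac{y_i-y_j}{\ell'_r}\Big\|\le\frac mB=\frac1{8n}.$$
So the two directions differ by at most $1/(4n)$, and $\|y_i-y_j\|/\ell'_r\in[\frac12,2m]$.

Let $h_l=\lceil\log_\rho\|y_{i_l}-y_{j_l}\|\rceil$ and $z_l=\rho^{-h_l}(y_{i_l}-y_{j_l})$. Then $z$ has the stated properties and belongs to
$$V=\big\{\big(\rho^{-h_l}(w_{i_l}-w_{j_l})\big)_{l=1}^n:w_1,\dots,w_m\in\mathbb R^d\big\},$$
which has dimension at most $(m-1)d$.

It remains to count these subspaces. Each of the $m-1$ integers $\lceil\log_\rho\ell'_r\rceil$ has at most $Cm^2\log B$ values. Given them, each triple $(i_l,j_l,h_l)$ has at most $Cm^4\log(4m)$ values. Since $\log B\le e^{n/m}\log(8m^2)$ and $m\le n$, the total is at most $m^{Cn}$. ∎

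### A.3. Completion of the proof

Note that $n\ge md/k\ge m$. Apply Lemma A.1 to all $V\in\mathcal F$ and all signs, with $L$ a sufficiently large multiple of $\log m$. All conclusions hold together with probability at least $1-m^{-n}$.

On this event, suppose that for some data set each $P_l$ is defeated by a difference $x_{i_l}-x_{j_l}$. Let $\sigma_l$ be the sign of its distortion, and take $z$ from Lemma A.2. Put $\epsilon_0=\sqrt{md/(nk)}\le1$. Replacing the difference by $z_l$ changes the relative distortion by at most $\sqrt{d/k}/(4n)\le\epsilon_0/(4m)$. Hence
$$\frac1\rho\Big(\epsilon-\frac{\epsilon_0}{4m}\Big)\le\Big(1+\frac1d\Big)\Big(\epsilon_0\sqrt{1-\frac1m}+C\sqrt{\frac{\log m}k}\Big).$$
We have $\rho\sqrt{1-1/m}\le1-1/(4m)$ and $1/d\le1/\sqrt k$. The last display therefore contradicts (2.1) if the constant there is large enough. ∎

## Appendix B. Proof of Theorem 2.3

We sample members of the list, form a weighted sum of them, and draw a vector from the upper part of its spectrum. A fixed-point argument supplies weights for which this vector defeats nearly all sampled members.

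Suppose the theorem fails for some $\alpha_0<\epsilon^{-2}$, and write $\kappa=k/d$. Then there is a sequence of lists with $k\to\infty$, $\kappa\to0$ and $\kappa n\to\infty$ such that
$$\text{every vector defeats fewer than }\alpha_0/\kappa\text{ members.}\tag{B.1}$$
All limits refer to this sequence. Fix $\alpha>\alpha_0$, $\beta\in(\epsilon,1)$ and $\Lambda>1$ with
$$\alpha\beta^2<1-1/\Lambda.\tag{B.2}$$

### B.1. Preparing the list

**Lemma B.1.** *There are a set $\mathcal L$ of $(1-o(1))n$ indices and a subspace $H\subset\mathbb R^d$ with $\dim H\ge(1-1/\Lambda)d$ such that, uniformly over unit vectors $v\in H$,*
$$\frac1{|\mathcal L|}\sum_{l\in\mathcal L}\|p_lv\|^2\le\Lambda\kappa,\qquad\frac1{|\mathcal L|}\sum_{l\in\mathcal L}\|p_lv\|^4=o(\kappa).\tag{B.3}$$

*Proof.* Set
$$\theta=\max\{\kappa,1/(\kappa n)\}^{1/2},\qquad J=\lfloor\theta/(16\kappa)\rfloor,\qquad D=\lceil4\alpha_0/(\kappa J)\rceil.$$
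Then $\theta\to0$, $J\to\infty$, $D=O(1/\theta)=o(\kappa n)$ and $DJ=O(1/\kappa)=o(n)$. As long as some unit vector $v$ satisfies $\|p_lv\|^2>\theta$ for $D$ of the remaining indices, delete those $D$ indices.

Suppose this happens $J$ times, with vectors $v_1,\dots,v_J$. Let $u=\sum_j\pm v_j$ with independent uniform signs. If $l$ was deleted in step $j$, flipping the $j$-th sign and using the triangle inequality shows that $\|p_lu\|^2>\theta$ with probability at least $1/2$. Also, $\|u\|^2\le4J$ with probability at least $3/4$. When both events occur, $\|p_lu\|^2>4\kappa\|u\|^2$, so $u$ defeats $p_l$. Thus some vector defeats at least $DJ/4\ge\alpha_0/\kappa$ members, contrary to (B.1).

The process therefore stops earlier. Let $\mathcal L$ consist of the remaining indices. The average of the remaining projectors has trace $k$, so at most $d/\Lambda$ of its eigenvalues exceed $\Lambda\kappa$. Let $H$ be spanned by the other eigenvectors. The first bound in (B.3) follows, and the second average is at most $\theta\Lambda\kappa+D/|\mathcal L|=o(\kappa)$. ∎

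### B.2. A spectral bound for all weights

Fix a positive integer $M$, and let $T=\mathcal L\times\{1,\dots,M\}$. The second coordinate is only needed in Section B.4. For $t=(l,\omega)\in T$, write the compression of $p_l$ to $H$ as $A_t=q_t^\top q_t$, where $q_t:H\to\mathbb R^k$ and $\|q_t\|\le1$. Averaging over $T$ is denoted by $\mathbb E_t$.

Let $s=\lfloor\alpha/\kappa\rfloor$, and draw $t_1,\dots,t_s$ independently and uniformly from $T$. For weights $a\in[-1,1]^T$, define
$$b_t=1+\beta\operatorname{sign}(a_t),\qquad Z=s\,\mathbb E_t[a_tb_t^2A_t],\qquad Y=\sum_{j=1}^sa_{t_j}A_{t_j}-Z.$$
By (B.3), $\|Z\|\le4\alpha\Lambda$. The matrix $Y$ is continuous in $a$, since $a_tb_t^2=(1+\beta^2)a_t+2\beta|a_t|$.

**Lemma B.2.** *For each $\eta>0$, there are $c>0$ and a smooth function $f:\mathbb R\to[0,1]$ with compact support in $[-2\eta,\infty)$ such that, eventually, $\mathbb E\operatorname{tr}f(Y)\ge cd$ for all $a\in[-1,1]^T$.*

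*Proof.* Put $S=\sum_jA_{t_j}$. Iterating the Golden–Thompson inequality as in [1], and using $e^{A_t}\preceq I+2A_t$, gives $\mathbb E\operatorname{tr}e^S\le d(1+2\Lambda\kappa)^s$. Both $Y$ and $Y':=Y-a_{t_1}A_{t_1}$ are at most $S+\|Z\|I$. Hence
$$\mathbb E\operatorname{tr}e^S+\mathbb E\operatorname{tr}e^Y+\mathbb E\operatorname{tr}e^{Y'}=O(d).\tag{B.4}$$
In particular, the expected number of eigenvalues of $Y$ above $y$ is $O(e^{-y}d)$. So it suffices to show that the expected number above $-\eta$ is at least a constant multiple of $d$, uniformly in $a$.

Suppose instead that this number is $o(d)$ along a subsequence, for suitable weights. The same then holds for $Y'$, because $Y-Y'$ has rank at most $k=o(d)$. We use a truncated form of the resolvent identity behind the Marchenko–Pastur law. Set
$$h(y)=\frac1{\max\{-y,\eta\}},\qquad w(y)=1+yh(y)=\max\{0,1+y/\eta\},$$
and let $R=h(Y)$, $R'=h(Y')$, $W=w(Y)$ and $W'=w(Y')$. The function $w$ vanishes below $-\eta$, and each of its powers is $O(e^y)$. By Cauchy–Schwarz and (B.4),
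$$\mathbb E\operatorname{tr}W^j+\mathbb E\operatorname{tr}W'^j=o(d),\qquad j=1,2,4.\tag{B.5}$$

For the rest of this proof, let $a,b,q,A$ denote the values at $t_1$, and put $Q=qRq^\top$ and $Q'=qR'q^\top$. From $YR=W-I$ and $R'Y'=W'-I$ we obtain
$$R-R'-aR'AR=W'R-R'W.$$
Thus the $k\times k$ matrices $U=I-aQ'$ and $V=I+aQ$ satisfy
$$UV=I+a\Delta,\qquad\Delta=q(W'R-R'W)q^\top.\tag{B.6}$$

Independence of $q$ and $W'$ gives $\mathbb E\|qW'\|_F^2\le\Lambda\kappa\,\mathbb E\operatorname{tr}W'^2=o(k)$. Exchangeability gives
$$\mathbb E\|Wq^\top\|_F^2=\frac1s\,\mathbb E\operatorname{tr}(SW^2)\le\frac1s\big(\mathbb E\operatorname{tr}S^2\big)^{1/2}\big(\mathbb E\operatorname{tr}W^4\big)^{1/2}=o(k).$$
Since $\|R\|,\|R'\|\le1/\eta$, it follows that $\mathbb E\|\Delta\|_F=o(\sqrt k)$.

The matrices $Q$ and $Q'$ are positive semidefinite, so (B.6) can be solved in either case:

- If $a\ge0$, then $V\succeq I$ and $b^2U+V=b^2V^{-1}+V+ab^2\Delta V^{-1}$.
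- If $a<0$, then $U\succeq I$ and $b^2U+V=b^2U+U^{-1}+aU^{-1}\Delta$.

In both cases, the arithmetic–geometric mean inequality gives $\operatorname{tr}(b^2U+V)\ge2bk-4\sqrt k\,\|\Delta\|_F$. Since $(b-1)^2\le\beta^2$, we obtain
$$\operatorname{tr}(ab^2Q'-aQ)=(1+b^2)k-\operatorname{tr}(b^2U+V)\le\beta^2k+4\sqrt k\,\|\Delta\|_F.\tag{B.7}$$

The function $h$ is $\eta^{-2}$-Lipschitz, so $\|R-R'\|_F\le\eta^{-2}\|Y-Y'\|_F\le\eta^{-2}\sqrt k$. Hence $\operatorname{tr}(Z(R-R'))=O(\sqrt{dk})=o(d)$. By independence, $\mathbb E\operatorname{tr}(ZR')=s\,\mathbb E[ab^2\operatorname{tr}Q']$. Combining these facts with (B.7),
$$\begin{aligned}\dim H-\mathbb E\operatorname{tr}W&=-\mathbb E\operatorname{tr}(YR)=\mathbb E\operatorname{tr}(ZR)-s\,\mathbb E[a\operatorname{tr}Q]\\&=s\,\mathbb E\operatorname{tr}(ab^2Q'-aQ)+o(d)\le\alpha\beta^2d+o(d).\end{aligned}$$
By (B.5), the left side is at least $(1-1/\Lambda-o(1))d$. This contradicts (B.2). ∎

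### B.3. Passing to a vector

Fix $\eta>0$, and take $c$ and $f$ from Lemma B.2. Define
$$\Sigma=\frac{d\,f(Y)}{\mathbb E\operatorname{tr}f(Y)},$$
so that $0\preceq\Sigma\preceq I/c$ and $\mathbb E\operatorname{tr}\Sigma=d$. Given $t_1,\dots,t_s$, let $u\in H$ be centered Gaussian with covariance $\Sigma$. For $t=(l,\omega)$, put
$$r_t=\frac1k\,\mathbb E[\operatorname{tr}(A_t\Sigma)\mid t_1=t],\qquad\bar r_l=\frac1k\operatorname{tr}(A_t\,\mathbb E\Sigma).$$
Both lie in $[0,1/c]$ and are continuous in $a$. The second does not depend on $\omega$.

**Lemma B.3.** *Uniformly in $a$,*
$$\mathbb E\Big(\frac{\|q_{t_1}u\|^2}k-r_{t_1}\Big)^2\to0,\qquad\mathbb E\Big(\frac{\|u\|^2}d-1\Big)^2\to0.$$

*Proof.* Given $t_1,\dots,t_s$, both normalized squared norms have variance at most $2/(c^2k)$. It remains to bound the variance of $\operatorname{tr}(Bf(Y))$ for $B=I/d$, and for $B=A_{t_1}/k$ conditionally on $t_1$. In both cases $B\succeq0$ and $\operatorname{tr}B\le1$.

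Let $j$ be an index that is not conditioned on, and put $q=q_{t_j}$ and $Y_j=Y-a_{t_j}q^\top q$. Duhamel's formula has the two forms
$$e^{i\xi Y}-e^{i\xi Y_j}=ia_{t_j}\int_0^\xi e^{i\tau Y_j}q^\top q\,e^{i(\xi-\tau)Y}d\tau=ia_{t_j}\int_0^\xi e^{i(\xi-\tau)Y}q^\top q\,e^{i\tau Y_j}d\tau.$$
Use the second form to expand $e^{i(\xi-\tau)Y}$ in the first. The difference becomes an integral, of total mass at most $|\xi|+\xi^2/2$, of matrices $U_1q^\top\Gamma qU_2$. Here $\|\Gamma\|\le1$, and $U_1,U_2$ are unitary and independent of $t_j$. Each integrand satisfies
$$\big|\operatorname{tr}(BU_1q^\top\Gamma qU_2)\big|\le\|qU_1^*B^{1/2}\|_F\,\|qU_2B^{1/2}\|_F.$$

For a unitary $U$ independent of $t_j$, diagonalize the real part of $UBU^*$. This writes $\|qUB^{1/2}\|_F^2$ as $\sum_i\mu_i\|qv_i\|^2$, where $\mu_i\ge0$, $\sum_i\mu_i\le1$, and the $\mu_i$ and the real unit vectors $v_i$ are independent of $t_j$. By convexity and (B.3), $\mathbb E\|qUB^{1/2}\|_F^4=o(\kappa)$.

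Since $f$ is smooth with compact support, Fourier inversion and the inequalities of Minkowski and Cauchy–Schwarz now give
$$\mathbb E\big|\operatorname{tr}(Bf(Y))-\operatorname{tr}(Bf(Y_j))\big|^2=o(\kappa).$$
The Efron–Stein inequality [4] bounds the variance by the sum of these quantities over $j$. That sum is at most $s\cdot o(\kappa)=o(1)$. ∎

### B.4. Choice of the weights

We put weight only on members that are not yet clearly defeated. Its sign follows the direction in which $\bar r_l$ already deviates from $1$, in the spirit of the choice of signs in Bang's plank theorem [3].

Fix $\epsilon<\epsilon_1<\epsilon_2<\beta$, and choose $\gamma>0$ with
$$(1+\beta)^2-(1+\epsilon_2)^2\ge\gamma,\qquad(1-\epsilon_2)^2-(1-\beta)^2(1+\gamma)\ge\gamma.\tag{B.8}$$
These choices do not depend on $M$ or $\eta$. We may therefore choose $M$ and $\eta$ so that
$$\delta:=\frac1M+\frac{3\eta}{\alpha\gamma}\quad\text{satisfies}\quad\alpha(1-\delta)>\alpha_0.$$

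Let $\phi:[0,\infty)\to[0,1]$ be continuous, with $\phi(r)=1$ if $|\sqrt r-1|\le\epsilon_1$ and $\phi(r)=0$ if $|\sqrt r-1|\ge\epsilon_2$. For $1\le\omega\le M$, let $\psi_\omega$ equal $-1$ up to $1+(\omega-1)\gamma/M$, equal $1$ from $1+\omega\gamma/M$ on, and be linear in between. By Brouwer's theorem, there is $a\in[-1,1]^T$ with
$$a_t=\psi_\omega(\bar r_l)\,\phi(r_t)\qquad\text{for all }t=(l,\omega).$$

If $a_t>0$, then $\bar r_l\ge1$ and $r_t\le(1+\epsilon_2)^2$. If $a_t<0$, then $\bar r_l\le1+\gamma$ and $r_t\ge(1-\epsilon_2)^2$. In both cases, (B.8) gives $a_t(r_t-b_t^2\bar r_l)\le-\gamma|a_t|$. Since $f$ is supported in $[-2\eta,\infty)$,
$$-2\eta d\le\mathbb E\operatorname{tr}(Y\Sigma)=sk\,\mathbb E_t\big[a_t(r_t-b_t^2\bar r_l)\big]\le-\gamma sk\,\mathbb E_t|a_t|.$$
As $sk/d\to\alpha$, we eventually have $\mathbb E_t|a_t|\le3\eta/(\alpha\gamma)$.

For each $l$, at most one $\omega$ has $|\psi_\omega(\bar r_l)|<1$. Apart from these exceptions, every $t$ with $|\sqrt{r_t}-1|\le\epsilon_1$ has $|a_t|=1$. So the proportion of $t\in T$ with $|\sqrt{r_t}-1|\le\epsilon_1$ is at most $\delta$.

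Write $t_j=(l_j,\omega_j)$. Since $\|p_{l_j}u\|=\|q_{t_j}u\|$ and $\epsilon_1>\epsilon$, Lemma B.3 and exchangeability show that $u$ defeats each $p_{l_j}$ with probability at least $1-\delta-o(1)$. The expected number of repetitions among $l_1,\dots,l_s$ is at most $s^2/|\mathcal L|=o(s)$. Hence the expected number of distinct indices defeated by $u$ is at least
$$(1-\delta-o(1))\,s,$$
which eventually exceeds $\alpha_0/\kappa$. This contradicts (B.1). ∎

## References

1. R. Ahlswede and A. Winter, *Strong converse for identification via quantum channels*, IEEE Trans. Inform. Theory 48 (2002).
2. S. Apers, R. Edenhofer, B. Mathieu-Bloise and P. Mukhopadhyay, *Robust subspace designs and the power of a unique small quantum witness*, arXiv:2610.06302.
3. T. Bang, *A solution of the "plank problem"*, Proc. Amer. Math. Soc. 2 (1951).
4. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
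5. A. Breger, J. I. Orlando, P. Harar, M. Dörfler, S. Klimscha, C. Grechenig, B. S. Gerendas, U. Schmidt-Erfurth and M. Ehler, *On orthogonal projections for dimension reduction and applications in augmented target loss functions for learning problems*, arXiv:1901.07598.
6. M. Burr, S. Gao and F. Knoll, *Optimal bounds for Johnson–Lindenstrauss transformations*, arXiv:1803.05350.
7. Y. Cherapanamjeri and J. Nelson, *On adaptive distance estimation*, arXiv:2010.11252.
8. Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel J. Math. 50 (1985).
9. P. Indyk and T. Wagner, *Near-optimal (Euclidean) metric compression*, SODA 2017.
10. V. Jain, *The sharp dimension bound in the Johnson–Lindenstrauss lemma*, arXiv:2608.13782.
11. W. B. Johnson and J. Lindenstrauss, *Extensions of Lipschitz mappings into a Hilbert space*, Contemp. Math. 26 (1984).
12. D. Kane, R. Meka and J. Nelson, *Almost optimal explicit Johnson–Lindenstrauss families*, RANDOM 2011.
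13. K. G. Larsen and J. Nelson, *Optimality of the Johnson–Lindenstrauss lemma*, FOCS 2017.
14. V. A. Marchenko and L. A. Pastur, *Distribution of eigenvalues for some sets of random matrices*, Math. USSR-Sb. 1 (1967).
15. R. Meka, *Almost optimal explicit Johnson–Lindenstrauss transformations*, arXiv:1011.6397.
16. A. Nilli, *On the second eigenvalue of a graph*, Discrete Math. 91 (1991).
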